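\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{The Fractional Moments of Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be the number of solutions of a random $k$-SAT formula with $n$ variables and $rn$ clauses. The \emph{replica trick} recovers $\ln X$ from the moments $\E[X^q]$ by sending $q$ to $0$. We determine the exponential growth rate of $\E[X^q]$ for all $k\ge2$, $r>0$ and $0<q<1$. It is given by a variational formula of M\'ezard--Parisi type. The formula also holds for Not All Equal (NAE) $k$-SAT, for graph and hypergraph coloring, and for all constraints that satisfy a convexity condition. It yields the exact exponential rate of the probability of satisfiability at every density. For $k$-SAT and NAE $k$-SAT with $k\ge3$, we prove that the limit $q\to0$ locates the satisfiability threshold and gives the limit of $n^{-1}\ln X$ at every density below it. The formula is an infimum over hierarchies of unbounded depth, and we do not evaluate it numerically. Our main tool is a pinning lemma for fractional moments.
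\end{abstract}

\section{Introduction}

Much of what is known about random satisfiability comes from the first two moments of the number of solutions. Much of what is predicted comes from its moments of order close to zero. This paper computes all the moments of order between zero and one.

Let $F(n,m)$ consist of $m$ independent clauses on $n$ Boolean variables. Each clause has $k$ distinct uniformly random variables and independent fair signs. In $k$-SAT a clause is violated when all its literals are false. In NAE $k$-SAT it is violated when they are all equal. We take $m=\lfloor rn\rfloor$ and write $X$ for the number of assignments that violate no clause. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

Achlioptas and Moore~\cite{AM} showed that the second moment of $X$ locates the NAE $k$-SAT threshold within an additive constant, and hence the $k$-SAT threshold within a factor of about two. They compared their calculation with the replica trick, which Monasson and Zecchina~\cite{MZ} had applied to $k$-SAT. That method rests on the identity
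\begin{equation}\label{eq:trick}
\E[\ln X]=\lim_{q\to0}\frac1q\ln\E[X^q].
\end{equation}
Its use raises two difficulties. One needs $\E[X^q]$ for small $q$, whereas counting gives it only for integer $q$. One must also exchange the limits $q\to0$ and $n\to\infty$, although a single clause can reduce $X$ to zero.

The $k$-SAT threshold is now understood. After work of Achlioptas and Peres~\cite{AP} and of Coja-Oghlan and Panagiotou~\cite{COP}, Ding, Sly and Sun~\cite{DSS} determined it for large $k$. Carenini~\cite{Car} proved that it exists for every $k\ge3$, and Zakharov~\cite{Zak} proved existence for NAE $k$-SAT. Panchenko proved the M\'ezard--Parisi formula~\cite{MP} for the typical free energy of $k$-SAT at positive temperature~\cite{Pan1}. He then used its zero-temperature version to characterize the threshold~\cite{Pan2}. Achlioptas and Vorobyev~\cite{AV} identified the $k$-SAT threshold with the survey propagation prediction for every $k\ge3$.

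Less is known about $X$ itself. Abbe and Montanari~\cite{AbM} proved that $n^{-1}\ln X$ converges, outside a countable set of densities and assuming a bound on the probability of unsatisfiability. For large $k$ the limit was found by Sly, Sun and Zhang~\cite{SSZ} for regular NAE $k$-SAT, and by He, Li and Yang~\cite{HLY} for $k$-SAT below condensation. Bayati, Gamarnik and Tetali~\cite{BGT} showed that the probability of satisfiability has an exponential rate, without identifying it. Fractional moments were determined for the Sherrington--Kirkpatrick model by Talagrand~\cite{Tal}. For sparse models, large deviations have been studied by the non-rigorous cavity method~\cite{Riv}.

Our main result holds for the class of \emph{convex} constraints defined in Section~\ref{sec:model}. For every $k\ge2$ this class contains $k$-SAT, NAE $k$-SAT, and the coloring of $k$-uniform hypergraphs with any number of colors greater than one. The function $\varphi_r(q)$ below is the variational expression~\eqref{eq:phi}.

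\begin{theorem}\label{thm:mom}
For every convex constraint, every $r>0$ and every $0<q<1$,
\[
\lim_{n\to\infty}\frac1n\ln\E[X^q]=\varphi_r(q).
\]
\end{theorem}

In particular $\varphi_r$ is convex on $(0,1)$. Let $s_1$ be the limit of its slope as $q\uparrow1$. We will see that $s_1\ge\limsup n^{-1}\ln\E[X]$.

\begin{theorem}\label{thm:ld}
For every convex constraint, every $r>0$ and every $s<s_1$,
\[
\lim_{n\to\infty}\frac1n\ln\Pr[X\ge e^{sn}]=\inf_{0<q<1}\bigl(\varphi_r(q)-qs\bigr).
\]
If the constraint is hard, as in the three examples above, then at every density
\[
\lim_{n\to\infty}\frac1n\ln\Pr[X>0]=\inf_{0<q<1}\varphi_r(q).
\]
\end{theorem}

Our last theorem shows that the two limits in the replica trick can be exchanged.

\begin{theorem}\label{thm:replica}
Consider $k$-SAT or NAE $k$-SAT with $k\ge3$, and let
\[
r^*=\inf\{r>0:\ \varphi_r(q)<0\text{ for some }0<q<1\}.
\]
If $r>r^*$, the probability of satisfiability is exponentially small. If $r<r^*$, the formula is w.h.p.\ satisfiable and
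\[
\frac1n\ln X\ \longrightarrow\ \lim_{q\downarrow0}\frac{\varphi_r(q)}{q}\qquad\text{in probability.}
\]
\end{theorem}

For $k$-SAT the location of $r^*$ is already known, in a sharper form, from~\cite{AV}. To our knowledge Theorems~\ref{thm:mom} and~\ref{thm:ld} are new. So are, for general $k\ge3$, the formula for the number of solutions throughout the satisfiable phase and the formula for the NAE threshold. We do not justify analytic continuation from integer moments. We compute the fractional moments directly.

The upper bound in Theorem~\ref{thm:mom} uses the interpolation method of Franz and Leone~\cite{FL} and of Panchenko and Talagrand~\cite{PT}. The lower bound uses the cavity scheme of Aizenman, Sims and Starr~\cite{ASS}. The new ingredient is Lemma~\ref{lem:pin}, a version for fractional moments of the pinning lemma of~\cite{Mon,CKPZ}. The idea of perturbing a model by hierarchical external fields appears in work of Mourrat~\cite{Mou}. Approximations of the typical free energy by finite hierarchies are proved in~\cite{Pan1,OAI}. Our proof does not use those results, nor ultrametricity.

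Section~\ref{sec:method} defines the model and the formula, and Section~\ref{sec:int} explains the idea of the proof. Section~\ref{sec:ground} reduces Theorem~\ref{thm:mom} to the pinning lemma, which is proved in Section~\ref{sec:pin}. Section~\ref{sec:cons} derives Theorems~\ref{thm:ld} and~\ref{thm:replica}. Two auxiliary lemmata are proved in the Appendix.

\section{The fractional moment method}\label{sec:method}

\subsection{Random constraints}\label{sec:model}

Let $\Omega$ be a finite set and let $k\ge2$. Let $\theta$ be a random function from $\Omega^k$ to $[0,1]$, drawn from a finite set of functions, that is not almost surely identically $1$. A random constraint is an independent copy of $\theta$ applied to a uniformly random $k$-tuple of distinct variables. Given $m=\lfloor rn\rfloor$ such constraints, put
\[
w(\sigma)=\prod_{b=1}^m\bigl(1-\theta_b(\sigma_{i(b,1)},\dots,\sigma_{i(b,k)})\bigr),
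\qquad X=\sum_{\sigma\in\Omega^n}w(\sigma).
\]
The constraint is \emph{hard} if $\theta$ takes values in $\{0,1\}$. In that case $X$ counts solutions.

For a nonempty finite set $A$ and $\mu:\Omega^A\to[0,\infty)$, define
\[
\Theta_A(\mu)=\E\sum_{x_1,\dots,x_k\in\Omega^A}\mu(x_1)\cdots\mu(x_k)\prod_{\alpha\in A}\theta(x_1^\alpha,\dots,x_k^\alpha).
\]
This is a homogeneous polynomial of degree $k$. We call the constraint \emph{convex} if every $\Theta_A$ is convex on its domain. Conditions of this type are standard in the interpolation method~\cite{PT,CKPZ}.

For example, let $\Gamma\subseteq\Omega$ and let $\pi_1,\dots,\pi_k$ be i.i.d.\ random permutations of $\Omega$. Let $\theta$ be the indicator that $\pi_1(x_1)=\dots=\pi_k(x_k)\in\Gamma$. Then
\[
\Theta_A(\mu)=\sum_{c\in\Gamma^A}\bigl(\E\,\mu(\pi_1^{-1}c)\bigr)^k,
\]
which is convex. With $|\Omega|=2$ and uniform permutations, $|\Gamma|=1$ gives $k$-SAT and $|\Gamma|=2$ gives NAE $k$-SAT. Identity permutations and $\Gamma=\Omega$ give coloring.

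\subsection{The formula}

Fix $0<q<1$. A \emph{cascade} of depth $L\ge1$ is a countable probability space with $\sigma$-fields $\F_0\subseteq\dots\subseteq\F_L$, the last of which contains all sets. We say that $\F_j$ is revealed at level $j$. Put $a=q^{1/L}$. For a bounded function $W\ge0$, define
\begin{equation}\label{eq:nested}
Z_L(W)=W,\qquad Z_j(W)=\E[Z_{j+1}(W)\mid\F_j]^{\,a},\qquad \N(W)=\E[Z_0(W)].
\end{equation}
We call $\N(W)$ the \emph{nested mean} of $W$. Independent cascades of the same depth are combined by taking the product $\sigma$-field at each level.

A \emph{trial} $T$ is a finite cascade, of any depth, with a random variable $\tau\in\Omega$. Below, each $\tau$ with a different subscript comes from its own independent copy of $T$. Define
\begin{align*}
\kappa(T)&=1-\N\bigl(1-\theta(\tau_1,\dots,\tau_k)\bigr),\\
V(T,d)&=\N\Bigl(\sum_{s\in\Omega}\prod_{b=1}^D\bigl(1-\theta_b(\tau_{b,1},\dots,s,\dots,\tau_{b,k})\bigr)\Bigr).
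\end{align*}
Here $D$ is Poisson with mean $d$, and in each factor $s$ occupies an independent uniformly random position. The number $D$, the functions $\theta$ and the positions are revealed at level $0$. Finally, put $I(r,\lambda)=\lambda-r+r\ln(r/\lambda)$ and
\begin{align}
\Phi_\lambda(q)&=\inf_T\bigl(\ln V(T,k\lambda)+(k-1)\lambda\,\kappa(T)\bigr),\label{eq:Phi}\\
\varphi_r(q)&=\inf_{\lambda>0}\bigl(\Phi_\lambda(q)+I(r,\lambda)\bigr).\label{eq:phi}
\end{align}
We will see that $\Phi_\lambda$ is the answer when the number of constraints is Poisson with mean $\lambda n$. The second infimum converts it to a fixed number.

As a check, consider NAE $k$-SAT with $L=1$, $\F_0$ trivial and $\tau$ uniform. With $p=1-2^{1-k}$, the expression in~\eqref{eq:Phi} equals $q\ln2+\lambda(p^q-1)$. Optimizing over $\lambda$ gives $q(\ln2+r\ln p)$, which is the bound $\E[X^q]\le\E[X]^q$.

\section{Intuition}\label{sec:int}

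\subsection{Removing the correlations}

Suppose that we compute $\E[X^q]$ by adding one variable at a time. The new variable sees the old formula through the values of a solution at a few random positions. We would obtain~\eqref{eq:Phi} if these values could be replaced by independent copies.

The classical pinning lemma produces such independence by revealing a few variables. It works because revealing a variable leaves the measure unchanged on average. This fails under the weight $X^q$. Splitting $X$ as $X_1+X_2$ replaces $X^q$ by $X_1^q+X_2^q$, which favors the less likely value.

Our remedy is to write the power $q$ as $L$ powers close to $1$, and to divide each level into an early and a late half. No power is taken between the two halves. Moving information from the late half to the early half therefore does not change the measure, and a pinning argument becomes possible again.

This gives independence relative to the halfway $\sigma$-fields, which are not the ones at which the powers are taken. However, the two filtrations interlace. By Jensen's inequality, exchanging them costs no more than a shift by one level. The total loss is thus a single power $a$, and it vanishes as $L\to\infty$.

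\subsection{Replicas and connections to statistical physics}

Trials of depth $1$ are the replica symmetric ansatz, and each further level adds a step of replica symmetry breaking. The replicas themselves appear through the expansion
\[
1-(1-x)^a=\sum_{i\ge1}p_ix^i,\qquad p_i\ge0,\quad\sum_ip_i=1 .
\]
Grow a random tree of depth $L$ in which each node at depth less than $L$ has $i$ children with probability $p_i$. Let $A$ be its set of leaves. Given a cascade, assign a random atom of $\F_0$ to the root. Assign to the children of a node at depth $j$ conditionally independent atoms of $\F_{j+1}$ inside the atom of their parent. Each leaf $\alpha$ then carries a point $\omega^\alpha$, its \emph{replica}. Backward induction in~\eqref{eq:nested} gives
\begin{equation}\label{eq:tree}
1-\N(W)=\E\prod_{\alpha\in A}\bigl(1-W(\omega^\alpha)\bigr)\qquad\text{for }0\le W\le1 .
\end{equation}
Such trees are familiar from the theory of Ruelle's cascades~\cite{BS}. Given the tree, the replicas of independent cascades are independent. Hence, if $\nu_T$ is the law of $(\tau^\alpha)_{\alpha\in A}$ given the tree, then
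\begin{equation}\label{eq:kappa}
\kappa(T)=\E\,\Theta_A(\nu_T).
\end{equation}

\section{Groundwork}\label{sec:ground}

The nested mean is monotone and subadditive, and $\N(cW)=c^q\N(W)$. It is multiplicative for functions of independent cascades.

If $\N(W)>0$, we can \emph{tilt} the cascade by $W$. We reweight the atoms of $\F_0$ in proportion to $Z_0(W)$. Inside each atom of $\F_j$, we reweight the atoms of $\F_{j+1}$ in proportion to $Z_{j+1}(W)$. Let primes refer to the tilted law. Backward induction gives
\begin{equation}\label{eq:tilt}
Z_j(WU)=Z_j(W)\,Z_j'(U),\qquad\N(WU)=\N(W)\,\N'(U).
\end{equation}
It follows that tilting by $W$ and then by $U$ is the same as tilting by $WU$.

Let $\hat F(n,u)$ have a Poisson number of constraints with mean $u$, with all variables chosen independently, so that repetitions are allowed. Write $\hat X$ for the value of $X$ in $\hat F(n,\lambda n)$. We will repeatedly use the following fact about Poisson processes. The derivative of the expectation of a bounded function, with respect to the mean number of points, is the expected change caused by one additional point.

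\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
For every convex constraint, every trial $T$ and every $y>0$,
\[
\frac1n\ln\E[\hat X^q]\le\ln V(T,k\lambda y^{k-1})+(k-1)\lambda y^k\kappa(T).
\]
\end{lemma}

\noindent{\bf Proof.} For $0\le t\le1$, take a Poisson number of ordinary constraints with mean $t\lambda n$. Add a Poisson number of \emph{unary} constraints with mean $(1-t)k\lambda y^{k-1}n$. A unary constraint has a uniformly random variable in a uniformly random position, and fresh copies of $\tau$ in its other positions.

Reveal the constraints at level $0$ and a uniform $\sigma\in\Omega^n$ at level $L$. Let $W_t$ be $|\Omega|^n$ times the product of all the factors $1-\theta$. Then
\[
\N(W_1)=\E[\hat X^q],\qquad\N(W_0)=V(T,k\lambda y^{k-1})^n .
\]

Tilt by $W_t$ and sample replicas $\sigma^\alpha$. Let $\mu$ be the empirical distribution of the $n$ vectors $(\sigma_i^\alpha)_{\alpha\in A}$. By~\eqref{eq:tilt} and~\eqref{eq:tree}, one more ordinary constraint multiplies $\N(W_t)$ by $1-\E\,\Theta_A(\mu)$. One more unary constraint multiplies it by $1-k^{-1}\E[\nabla\Theta_A(\nu_T)\cdot\mu]$. Therefore
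\[
\frac{d}{dt}\ln\N(W_t)=\lambda n\,\E\bigl[y^{k-1}\nabla\Theta_A(\nu_T)\cdot\mu-\Theta_A(\mu)\bigr].
\]
The function $\Theta_A$ lies above its tangent plane at $y\nu_T$. By homogeneity, the bracket is thus at most $(k-1)y^k\Theta_A(\nu_T)$. Integrate over $t$ and use~\eqref{eq:kappa}.\qed

\subsection{Pinning}

We now equip every cascade with \emph{halfway} $\sigma$-fields $\G_j$ such that
\[
\G_0\subseteq\F_0\subseteq\G_1\subseteq\F_1\subseteq\dots\subseteq\F_{L-1}\subseteq\G_L=\F_L .
\]
They play no part in the definition of $\N$ or of tilting.

Fix $B>1$. A \emph{probe} is a finite cascade with a function $h(\xi,s)\in[1,B]$ of its point $\xi$ and of $s\in\Omega$. Attaching it to variable $i$ produces the factor $h_i=h(\xi,\sigma_i)$. Every attachment uses a fresh copy of $\xi$.

Consider a random formula with $0<w(\sigma)\le1$ for all $\sigma$. Let $\mathcal H$ be a finite list of probes, and let $K=(K_h)_{h\in\mathcal H}$ be nonnegative integers. Attach $K_h$ copies of each $h$ to independent uniformly random variables. The formula and these locations are revealed at $\G_0$, and a uniform $\sigma$ is revealed at level $L$. Put
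\[
w_K=|\Omega|^n\,w(\sigma)\prod h_i ,
\]
where the product is over all attached probes. With $|K|=\sum_h K_h$, we have
\begin{equation}\label{eq:cheap}
\E[X^q]\le\N(w_K)\le B^{|K|}\,\E[X^q].
\end{equation}
Let $P_K$ be the law tilted by $w_K$, with expectation $\E_K$ and nested mean $\N_K$.

Each atom $\gamma$ of $\G_0$ defines a trial $T_\gamma$. Its cascade is $P_K(\cdot\mid\gamma)$ together with a uniform index $i$ revealed at level $0$, and its variable is $\tau=\sigma_i$. For $W:\Omega^J\to[1,B]$, let $\N_\gamma(W)$ be the nested mean of $W(\tau_1,\dots,\tau_J)$ for independent copies of $T_\gamma$. Let $\N_K(W)$ be the nested mean of $W(\sigma_{i_1},\dots,\sigma_{i_J})$ under $P_K$, for independent uniform indices revealed at level $0$. The first quantity reads $J$ independent assignments, while the second reads a single one.

\begin{lemma}\label{lem:pin}
For all $\Omega,q,L,J,B$ and $\eta>0$, there are a finite list $\mathcal H$ and an integer $M$ with the following property. For every $n$, every random formula as above and every $W:\Omega^J\to[1,B]$,
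\[
\Av_K\Bigl(\E_K[\N_\gamma(W)]-B^{1-a}\N_K(W)\Bigr)_+\le\eta ,
\]
where $\Av_K$ is the average over $K\in\{0,\dots,M-1\}^{\mathcal H}$.
\end{lemma}

\subsection{The lower bound}

\begin{lemma}\label{lem:lower}
For every convex constraint, $\liminf n^{-1}\ln\E[\hat X^q]\ge\Phi_\lambda(q)$.
\end{lemma}

\noindent{\bf Proof.} Assume first that $\theta\le1-\eps$ for some $0<\eps<1$. Put $c=(k-1)\lambda$ and fix $\eta>0$. Attach probes to $\hat F(n,\lambda n+z)$, where $z\ge0$. Define $V_K$ and $\kappa_K$ like $V(T,k\lambda)$ and $\kappa(T)$, but under $P_K$, with each copy of $\tau$ replaced by the value of $\sigma$ at an independent uniform index. We claim that $L$, $\mathcal H$ and $M$ can be chosen, independently of $n$ and $z$, so that
\begin{equation}\label{eq:step}
\Av_K(\ln V_K+c\,\kappa_K)\ge\Phi_\lambda(q)-\eta .
\end{equation}

By~\eqref{eq:tree}, $\kappa_K=\E\,\Theta_A(\mu)$, where $\mu$ is the empirical distribution of the replicas under $P_K$. Given the tree and $\gamma$, the mean of $\mu$ is $\nu_{T_\gamma}$. Convexity and~\eqref{eq:kappa} give $\kappa_K\ge\E_K[\kappa(T_\gamma)]$.

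Next fix an integer $d_0\ge1$. Condition on $D\le d_0$, on the functions $\theta_b$ and on the positions. The function inside $V$, divided by $|\Omega|\eps^{d_0}$, takes values in $[1,B]$ with $B=\eps^{-d_0}$. Lemma~\ref{lem:pin}, with $J=(k-1)d_0$ and error $\eta'$, gives
\[
\Av_K\bigl(\E_K[V(T_\gamma,k\lambda)]-B^{1-a}V_K\bigr)_+\le|\Omega|\bigl(\eta'+\Pr[D>d_0]\bigr).
\]
Since $V_K\ge\Pr[D=0]=e^{-k\lambda}$, Jensen's inequality yields
\[
\Av_K\E_K[\ln V(T_\gamma,k\lambda)]\le\Av_K\ln V_K+(1-a)\ln B+e^{k\lambda}|\Omega|\bigl(\eta'+\Pr[D>d_0]\bigr).
\]
Choose $d_0$ large, then $L$ large, and then $\eta'$ small. As each $T_\gamma$ is a trial, \eqref{eq:step} follows.

Now let $G_n(z)=\Av_K\ln\N(w_K)$. Its derivative is $G_n'(z)=-\Av_K\kappa_K\in[-1,0]$. Consider $\hat F(n+1,\lambda(n+1)+z+c)$.
\begin{itemize}
\item The constraints that avoid the last variable form $\hat F(n,\lambda n+z+O(1/n))$.
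\item The number that contain it exactly once is Poisson with mean $k\lambda+O(1/n)$.
\item The number that contain it more than once is Poisson with mean $O(1/n)$.
\item A probe is attached to it with probability $O(1/n)$.
\end{itemize}
Each constraint or probe changes the weight by a bounded factor. So~\eqref{eq:tilt} and~\eqref{eq:step} give, uniformly for bounded $z$,
\begin{align*}
G_{n+1}(z+c)&=G_n(z)+\Av_K\ln V_K+O(1/n)\\
&\ge G_n(z)+c\,G_n'(z)+\Phi_\lambda(q)-\eta-O(1/n).
\end{align*}
For any $R>0$, the bound $|G_n'|\le1$ implies
\[
\Bigl|\int_0^R\bigl(G_n(z+c)-G_n(z)-c\,G_n'(z)\bigr)\,dz\Bigr|\le c^2 .
\]
Thus the average of $G_n(z+c)$ over $z\in[0,R]$ grows by at least $\Phi_\lambda(q)-\eta-c^2/R-O(1/n)$ when $n$ increases by one. By~\eqref{eq:cheap} this average is $\ln\E[\hat X^q]+O(1)$. Sum over $n$, and then let $R\to\infty$ and $\eta\to0$.

For general $\theta$, apply this case to the convex constraint $(1-\eps)\theta$, whose quantities we mark with $\eps$. We have $1-(1-\eps)\theta\le(1-\theta)+\eps$. Expanding the product and using subadditivity of $x^q$ gives
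\[
\hat X_\eps^q\le\sum_S\eps^{q|S|}\,X(\hat F\setminus S)^q,
\]
where $S$ ranges over the subsets of the constraints. For a Poisson process, the expectation of the right side is $\exp(\lambda n\eps^q)\,\E[\hat X^q]$. Moreover $V_\eps\ge V$, and $\kappa_\eps\ge\kappa-\eps^q$ by subadditivity of $\N$. Hence the lower limit in the lemma is at least $\Phi_\lambda(q)-k\lambda\eps^q$. Let $\eps\to0$.\qed

Lemmata~\ref{lem:upper} and~\ref{lem:lower} show that $n^{-1}\ln\E[\hat X^q]\to\Phi_\lambda(q)$. The limit is finite, since there are no constraints with probability $e^{-\lambda n}$. Substituting $d=k\lambda y^{k-1}$ in Lemma~\ref{lem:upper}, we also find
\begin{equation}\label{eq:concave}
\Phi_\lambda(q)=\inf_{T,\,d>0}\Bigl(\ln V(T,d)+(k-1)(d/k)^{k/(k-1)}\kappa(T)\,\lambda^{-1/(k-1)}\Bigr).
\end{equation}
So $\Phi_\lambda(q)$ is a concave function of $\lambda^{-1/(k-1)}$. Theorem~\ref{thm:mom} now follows from the next lemma, proved in Appendix~\ref{app:poi}.

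\begin{lemma}\label{lem:poi}
Let $f_n(x)$ be $x^q$, or $\min(1,xe^{-sn})$ for a fixed real $s$. Suppose that $n^{-1}\ln\E f_n(\hat X)\to G(\lambda)$ for all $\lambda>0$, where $G$ is finite and concave as a function of $\lambda^{-1/(k-1)}$. Then for all $r>0$,
\[
n^{-1}\ln\E f_n(X)\to\inf_{\lambda>0}\bigl(G(\lambda)+I(r,\lambda)\bigr).
\]
\end{lemma}

\section{Proof of Lemma~\ref{lem:pin}}\label{sec:pin}

In this section $Z_j$ is computed under $P_K$, extended by any fresh probes that appear. We write $\Av$ for the average over $K$, over all indices $i,i',i_1,\dots,i_J$, and over $P_K$. Constants depend only on $q$, $L$ and $B$. Put $Y_j(W)=\E_K[Z_j(W)\mid\G_j]$, so that
\begin{equation}\label{eq:Y}
Y_L(W)=W,\qquad Y_j(W)=\E_K\bigl[\,\E_K[Y_{j+1}(W)\mid\F_j]^{\,a}\bigm|\G_j\bigr].
\end{equation}
Call a probe a \emph{$j$-probe} if its own $\G_j$ is trivial. For a $j$-probe $h$, the value $Y_j(h_i)$ depends only on $i$ and on the atom of $\G_j$ in the original system.

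We need three lemmata. The first says that two probes act almost independently.

\begin{lemma}\label{lem:fact}
Let $h$ be a $j$-probe. There are at most two probes such that, whenever $\mathcal H$ contains them,
\[
\Av\bigl(Y_j(h_ih_{i'})-Y_j(h_i)Y_j(h_{i'})\bigr)^2=O(1/M).
\]
\end{lemma}

\noindent{\bf Proof.} The difference vanishes for $j=L$, so let $j<L$. Let $x$ be a fair bit, and let $h^x$ be the probe that equals $h$ if $x=1$ and equals $1$ if $x=0$. In its \emph{early} version $x$ is revealed at $\G_j$. In its \emph{late} version $x$ is revealed at $\F_j$. These are our two probes. Define
\[
\Psi(K)=\frac1n\sum_i\E_K\bigl[Y_j(h_i)^2\bigr]\in[1,B^2].
\]

Let $K^{\rm e}$ and $K^{\rm l}$ be $K$ with one more copy of the early and of the late version, respectively. Let $i'$ be the location of this copy. The two systems have the same $\sigma$-fields $\F_0,\dots,\F_L$. They therefore have the same tilted law $P'$, which is the tilt by $U=h^x_{i'}$ of $P_K$ extended by the new copy. They differ only in whether $\G_j$ contains $x$.

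On $\F_j$, the density of this tilt is $Z_j(U)$ times an $\F_{j-1}$-measurable factor (a constant if $j=0$). By~\eqref{eq:tilt}, the value of $Y_j(h_i)$ in the early system is therefore
\[
Y_j(h_i)\quad\text{if }x=0,\qquad\qquad\frac{Y_j(h_ih_{i'})}{Y_j(h_{i'})}\quad\text{if }x=1 .
\]
Its value in the late system is the conditional mean of this over $x$, under $P'$. Hence $\Psi(K^{\rm e})-\Psi(K^{\rm l})$ is the mean of the conditional variance over $x$.

The density of the tilt lies between $B^{-L-1}$ and $B^{L+1}$. In particular, both values of $x$ have conditional probability bounded away from zero. So $\Av_K(\Psi(K^{\rm e})-\Psi(K^{\rm l}))$ is at least a positive constant times the average in the lemma. On the other hand, shifting one coordinate of $K$ by one changes $\Av_K\Psi$ by at most $B^2/M$.\qed

The second lemma turns this factorization into a bound on covariances.

\begin{lemma}\label{lem:cov}
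Let $j<L$, let $h$ be a $(j+1)$-probe, and let $f_i=Y_{j+1}(h_i)$. For every $\zeta>0$ there are at most four probes and an integer $M_0$ such that, whenever $\mathcal H$ contains these probes and $M\ge M_0$,
\[
\Av\,\Cov(f_i,f_{i'}\mid\G_j)^2\le\zeta .
\]
\end{lemma}

\noindent{\bf Proof.} Let $y$ be a bit with mean $\eps$, revealed at $\G_{j+1}$. Then $g=h^y$ is a $j$-probe. Include in $\mathcal H$ the probes that Lemma~\ref{lem:fact} requires for $g$ at level $j$ and for $h$ at level $j+1$.

Write $\E$ and $\Cov$ for conditioning on $\G_j$, and $\E'$ and $\Cov'$ for conditioning on $\F_j$. Put $u_i=f_i-1$ and $\rho_{ii'}=Y_{j+1}(h_ih_{i'})-f_if_{i'}$. Averaging over the bits in~\eqref{eq:Y} gives
\begin{align*}
Y_j(g_i)&=\E\bigl[(1+\eps\,\E'u_i)^a\bigr],\\
Y_j(g_ig_{i'})&=\E\Bigl[\bigl(\E'[(1+\eps u_i)(1+\eps u_{i'})+\eps^2\rho_{ii'}]\bigr)^a\Bigr].
\end{align*}
A Taylor expansion now yields
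\begin{align*}
Y_j(g_ig_{i'})-Y_j(g_i)Y_j(g_{i'})
&=\eps^2\bigl(a\,\E[u_iu_{i'}]+a(a-1)\E[\E'u_i\,\E'u_{i'}]-a^2\,\E u_i\,\E u_{i'}\bigr)+O(\eps^3+\eps^2\E|\rho_{ii'}|)\\
&=\eps^2\bigl(a\,C_{ii'}+a^2\,C'_{ii'}\bigr)+O(\eps^3+\eps^2\E|\rho_{ii'}|),
\end{align*}
where $C_{ii'}=\E\,\Cov'(u_i,u_{i'})$ and $C'_{ii'}=\Cov(\E'u_i,\E'u_{i'})$.

Both matrices are positive semidefinite, and $C+C'$ is the covariance matrix of the $f_i$ given $\G_j$. Since $0\preceq a^2(C+C')\preceq aC+a^2C'$, the Frobenius norms of these two matrices satisfy the same inequality. By Lemma~\ref{lem:fact}, the average in question is therefore $O(\eps^2+\eps^{-4}/M)$. Choose $\eps$ small and then $M_0$ large.\qed

The third lemma says that finitely many probes suffice.

\begin{lemma}\label{lem:net}
For every $j$ and $\delta>0$ there is a finite set $\mathcal U_j$ of $j$-probes with the following property. For every $j$-probe $h$ there is an $h^*\in\mathcal U_j$ such that $|Y_j(h_i)-Y_j(h^*_i)|\le\delta$ in every system, at every $i$ and at every point.
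\end{lemma}

\noindent{\bf Proof.} We use backward induction along the chain $\G_0\subseteq\F_0\subseteq\dots\subseteq\G_L$. At each $\F_j$ we prove the analogous statement for $Z_j$ and for probes whose own $\F_j$ is trivial.

At the end of the chain a probe is a function $\Omega\to[1,B]$, and we round its values. A probe that is trivial at one stage is a mixture, over its atoms at the next stage, of probes that are trivial at the next stage. Its value is obtained from theirs by averaging, taking a conditional expectation, and possibly raising to the power $a$. These operations are $1$-Lipschitz on $[1,B]$. Replace each component by an element of the finite set for the next stage, merge equal components, and round the mixture weights. This leaves finitely many possibilities and adds an arbitrarily small error.\qed

We can now prove Lemma~\ref{lem:pin}. Fix $\delta$ and the sets $\mathcal U_j$, and then fix $\zeta$. Let $\mathcal H$ and $M$ satisfy Lemma~\ref{lem:cov} for all $j<L$ and all $h\in\mathcal U_{j+1}$. None of these choices depends on the formula or on $n$.

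\medskip\noindent{\bf Independent copies.} Fix indices $i_1,\dots,i_J$ and take $J$ independent copies of the system, each with law $P_K$. Let $Q_j(\omega^1,\dots,\omega^J)$ be the function $Y_j$ of
\[
W\bigl(\sigma_{i_1}(\omega^1),\dots,\sigma_{i_J}(\omega^J)\bigr)
\]
in this product cascade. It depends only on the atoms of $\G_j$ that contain its arguments. Let $\bar Q_j(\omega)=Q_j(\omega,\dots,\omega)$. Then $\bar Q_L=W(\sigma_{i_1},\dots,\sigma_{i_J})$, and the average of $\bar Q_0$ over the indices is $\N_\gamma(W)$.

Fix $j<L$ and an atom of $\G_j$. Let $\omega,\omega^1,\dots,\omega^J$ be independent samples from $P_K$ conditioned on this atom. Define
\[
H_b=\E\,Q_{j+1}(\underbrace{\omega,\dots,\omega}_{b},\omega^{b+1},\dots,\omega^J).
\]
Then $H_J=\E_K[\bar Q_{j+1}\mid\G_j]$. By~\eqref{eq:Y} and Jensen's inequality, $\bar Q_j\le H_0^{\,a}$.

We compare $H_b$ with $H_{b-1}$. Freeze all the arguments of $Q_{j+1}$ except the $b$th. The continuations of the frozen copies beyond $\G_{j+1}$, together with $W$, form a $(j+1)$-probe $h$. This probe does not depend on $i_b$. As a function of its $b$th argument, $Q_{j+1}$ equals $Y_{j+1}(h_{i_b})$. Replacing $h$ by $h^*\in\mathcal U_{j+1}$ gives
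\[
|H_b-H_{b-1}|\le2\delta+\sum_{g\in\mathcal U_{j+1}}\bigl|\Cov\bigl(Y_{j+1}(g_{i_b})(\omega),\,\mathbf 1\{h^*=g\}\bigr)\bigr| .
\]

For bounded random variables $f_1,\dots,f_n$ and an indicator $\chi$, put $c_i=\Cov(f_i,\chi)$. Two applications of Cauchy--Schwarz give
\[
\sum_ic_i^2=\Cov\Bigl(\sum_ic_if_i,\chi\Bigr)\le\Bigl(\sum_ic_i^2\Bigr)^{1/2}\Bigl(\sum_{i,i'}\Cov(f_i,f_{i'})^2\Bigr)^{1/4}.
\]
Thus $n^{-1}\sum_i|c_i|\le\bigl(n^{-2}\sum_{i,i'}\Cov(f_i,f_{i'})^2\bigr)^{1/4}$. Lemma~\ref{lem:cov} therefore gives $\Av|H_b-H_{b-1}|\le2\delta+|\mathcal U_{j+1}|\zeta^{1/4}$. Choosing $\delta$ and then $\zeta$ small enough, we obtain
\begin{equation}\label{eq:sub}
\bar Q_j\le\E_K[\bar Q_{j+1}\mid\G_j]^{\,a}+e_j,\qquad e_j\ge0,\quad\Av\,e_j\le\eta/L .
\end{equation}

\medskip\noindent{\bf Interlacing.} Put $U_L=\bar Q_L$ and $U_j=\E_K[U_{j+1}\mid\G_j]^{\,a}$. Since $x^a$ is increasing and $1$-Lipschitz on $[1,B]$, inequality~\eqref{eq:sub} gives
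\[
\E_K[\bar Q_0]\le\E_K[U_0]+\sum_{j<L}\E_K[e_j].
\]
It remains to compare $U_j$ with $Z_j=Z_j(\bar Q_L)$. We claim that
\[
\E_K[U_j\mid\F_{j-1}]\le B^{1-a}Z_{j-1}\qquad\text{for }1\le j\le L .
\]
For $j=L$ this is the inequality $x\le B^{1-a}x^a$ on $[1,B]$. For smaller $j$, Jensen's inequality and the inclusions $\F_{j-1}\subseteq\G_j\subseteq\F_j$ give
\[
\E_K[U_j\mid\F_{j-1}]\le\E_K[U_{j+1}\mid\F_{j-1}]^{\,a}\le\bigl(B^{1-a}\,\E_K[Z_j\mid\F_{j-1}]\bigr)^a\le B^{1-a}Z_{j-1}.
\]
Finally $U_1\ge1$, so $\E_K[U_0]\le\E_K[U_1]\le B^{1-a}\E_K[Z_0]$. Averaging over the indices, we get
\[
\E_K[\N_\gamma(W)]\le B^{1-a}\N_K(W)+e(K),
\]
where $e(K)\ge0$ and $\Av_K\,e(K)\le\eta$. This proves Lemma~\ref{lem:pin}, and with it Theorem~\ref{thm:mom}.\qed

\section{Proofs of Theorems~\ref{thm:ld} and~\ref{thm:replica}}\label{sec:cons}

\subsection{Large deviations}

For hard constraints, $X$ is an integer between $0$ and $|\Omega|^n$. Hence
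\[
\Pr[X>0]\le\E[X^q]\le|\Omega|^{qn}\Pr[X>0].
\]
Letting $q\to0$ proves the second statement of Theorem~\ref{thm:ld}.

For the first statement we apply the interpolation of~\cite{BGT} to the Laplace transform. Split the variables into two parts of sizes $n_1$ and $n_2$. At time $t$, take Poisson numbers of constraints with mean $t\lambda n$ on all the variables, and with mean $(1-t)\lambda n_i$ on part $i$. Expanding the exponential shows that, for $z>0$,
\[
\frac{d}{dt}\E[e^{-zX}]=\lambda\,\E\Bigl[e^{-zX}\sum_{\ell\ge1}\frac{z^\ell}{\ell!}\sum_{\sigma^1,\dots,\sigma^\ell}\prod_{\alpha=1}^{\ell}w(\sigma^\alpha)\,\bigl(n\Theta(\mu)-n_1\Theta(\mu_1)-n_2\Theta(\mu_2)\bigr)\Bigr].
\]
Here $\Theta=\Theta_{\{1,\dots,\ell\}}$. The measures $\mu,\mu_1,\mu_2$ are the empirical distributions of $(\sigma^\alpha_i)_\alpha$ over all the variables and over the two parts. By convexity the derivative is at most zero.

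Put $A_n(u)=\E\min(1,\hat Xe^{-u})$. We have $\frac12\min(1,x)\le1-e^{-x}\le\min(1,x)$, and $\min(1,xy)\ge\min(1,x)\min(1,y)$. Therefore
\[
A_{n_1+n_2}(u_1+u_2)\ge\tfrac12A_{n_1}(u_1)A_{n_2}(u_2).
\]
By Fekete's lemma, $\Lambda(s)=\lim n^{-1}\ln A_n(sn)$ exists. It is finite, nonincreasing and $1$-Lipschitz, and the last display makes it concave.

Now use the identity
\[
\E[\hat X^q]=q(1-q)\int_{-\infty}^\infty e^{qu}A_n(u)\,du
\]
and the bound $A_n(u)\le\min(1,|\Omega|^ne^{-u})$. Laplace's method gives $\Phi_\lambda(q)=\sup_s(\Lambda(s)+qs)$. Legendre duality then gives $\Lambda(s)=\inf_{0<q<1}(\Phi_\lambda(q)-qs)$. By~\eqref{eq:concave} this is concave in $\lambda^{-1/(k-1)}$, so Lemma~\ref{lem:poi} yields
\[
\frac1n\ln\E\min(1,Xe^{-sn})\to\psi(s):=\inf_{0<q<1}\bigl(\varphi_r(q)-qs\bigr).
\]
This proves the upper bound on $\Pr[X\ge e^{sn}]$.

For the lower bound let $s<s'<s_1$. The infimum defining $\psi(s')$ can be restricted to $q\le q_0$ for some $q_0<1$. Hence $\psi(s')+s'>\psi(s)+s$. In the inequality
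\[
\E\min(1,Xe^{-s'n})\le\Pr[X\ge e^{sn}]+e^{-(s'-s)n}\,\E\min(1,Xe^{-sn}),
\]
the last term is therefore exponentially smaller than the left side. So $\liminf n^{-1}\ln\Pr[X\ge e^{sn}]\ge\psi(s')$. Letting $s'\downarrow s$ proves Theorem~\ref{thm:ld}.

Lastly, convexity and $\varphi_r(0+)\le0$ give $s_1\ge\varphi_r(1-)$. Since $X\le|\Omega|^{(1-q)n}X^q$, this is at least $\limsup n^{-1}\ln\E[X]$, as claimed in the Introduction.\qed

\subsection{The replica limit}

From now on we consider $k$-SAT or NAE $k$-SAT with $k\ge3$. We must turn a probability $e^{-o(n)}$ into a probability $1-o(1)$, at a small cost in density. The tool is a deletion argument of the kind used for the $k$-SAT threshold in~\cite{Car,OAI,Pan2}; see the account in~\cite[\S1.7]{AV}. Our version, proved in Appendix~\ref{app:del}, allows an arbitrary target set and covers NAE $k$-SAT.

A \emph{partial assignment} is an element of $\{0,1,*\}^n$. It violates a clause if it assigns all the variables of the clause and their values violate it. For $R\subseteq\{0,1\}^n$, let $R_j$ be the set of partial assignments with exactly $j$ stars all of whose completions lie in $R$. Let $\ell_j$ be the largest $t\le m$ such that some element of $R_j$ violates none of the first $t$ clauses, with $\ell_j=0$ if $R_j$ is empty.

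\begin{lemma}\label{lem:del}
There is a constant $C=C(k,r)$ such that, for all large $n$, every set $R$ and every $J\le n/2$,
\[
\E(\ell_J-\ell_0)_+\le Cn^{7/8}J^{1/8}.
\]
\end{lemma}

Put $s(r)=\lim_{q\downarrow0}\varphi_r(q)/q$ and $S(\lambda)=\lim_{q\downarrow0}\Phi_\lambda(q)/q$. Both limits are infima, because $L^q$ norms increase with $q$. The function $\varphi_r(q)$ is nonincreasing in $r$. So for $r>r^*$ the claim of Theorem~\ref{thm:replica} follows from Theorem~\ref{thm:ld}, and for $r<r^*$ we have $s(r)\ge0$.

We first check that $s$ is continuous on $(0,r^*)$. Taking $\lambda=r$ in~\eqref{eq:phi} gives $s(r)\le S(r)$. For $\lambda>r$, a Poisson tail bound gives $\Phi_\lambda(q)\le\max(\varphi_r(q),\,q\ln2-c)$, with $c>0$ independent of $q$. Hence $S(\lambda)\le s(r)$. On $(0,r^*)$ the function $S$ is finite, and by~\eqref{eq:concave} it is concave in $\lambda^{-1/(k-1)}$. It is therefore continuous there, and equal to $s$.

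Fix $r<r^*$ and $0<\eps<1/2$. Markov's inequality for $X^q$, with $q$ small, gives $X\le e^{(s(r)+\eps)n}$ w.h.p.

For the lower bound take $r<r'<r^*$. Put $s'=s(r')$ and $N=\max(1,e^{(s'-\eps)n})$. At density $r'$ we have, for every $q$,
\[
e^{qs'n-o(n)}\le\E[X^q]\le e^{q(s'-\eps)n}+2^{qn}\Pr[X\ge N].
\]
Since $q$ is arbitrarily small, $\Pr[X\ge N]\ge e^{-o(n)}$. Let $J=\lfloor\eps n\rfloor$. Apply McDiarmid's inequality~\cite{McD} to the Hamming distance from this event. It shows that w.h.p.\ the formula differs in at most $J$ clauses from one with $X\ge N$. So w.h.p.\ at least $N$ assignments each violate at most $J$ clauses.

Independently of the formula, mark each assignment with probability $\min(1,e^{-(s'-2\eps)n})$. Let $R$ be the set of assignments within distance $J$ of a marked one. W.h.p.\ some marked assignment violates at most $J$ clauses. Replace one variable of each such clause by a star, and add stars until there are exactly $J$. The result shows that w.h.p.\ $\ell_J=\lfloor r'n\rfloor$.

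By Lemma~\ref{lem:del} at density $r'$ and Markov's inequality, the set $R$ contains a solution of the first $\lfloor rn\rfloor$ clauses with probability at least
\[
1-\frac{C\eps^{1/8}}{r'-r}-o(1).
\]
On the other hand, a given assignment lies in $R$ with probability at most $e^{-(s'-2\eps-H(\eps))n}$, where $H$ is the binary entropy function. So the probability that $R$ contains a solution while $X\le e^{(s'-3\eps-H(\eps))n}$ is at most $e^{-\eps n}$.

Letting $\eps\to0$, we conclude that at density $r$ the formula is w.h.p.\ satisfiable, and that $n^{-1}\ln X\ge s(r')-o(1)$ in probability. Letting $r'\downarrow r$ completes the proof of Theorem~\ref{thm:replica}.\qed

\section{Conclusions}

For convex constraints we have determined the growth rate of every moment of $X$ of order between zero and one. For $k$-SAT and NAE $k$-SAT with $k\ge3$, the limit $q\to0$ of these rates gives both the threshold and the typical growth rate of the number of solutions. The following questions remain.
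\begin{enumerate}
\item When does a bounded number of steps of replica symmetry breaking suffice? One step locates the $k$-SAT threshold~\cite{AV}. For hypergraph $2$-coloring with $k=3,4$, the physics prediction is that one step does not~\cite{GDSZ}.
\item What replaces~\eqref{eq:Phi} for constraints that are not convex? Lemma~\ref{lem:pin} does not use convexity, but the rest of the proof does.
\item What is the rate of the upper tail beyond $s_1$, and what is the rate of the lower tail? Moments of order between zero and one do not determine them.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:poi}}\label{app:poi}

Let $A_n(m)$ be the mean of $f_n(X)$ when there are exactly $m$ constraints, each on distinct variables. It is nonincreasing in $m$. Under an assignment that uses all values almost equally often, a random constraint has weight bounded away from zero with probability bounded away from zero. Hence $A_n(m)\ge c^{n+m}$ for some $c>0$ and all large $n$.

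In $\hat F(n,\lambda n)$, the number of constraints on distinct variables is Poisson with mean $\lambda n_*$, where $n_*=n+O(1)$ does not depend on $\lambda$. The other constraints are independent of these and can only decrease $X$. They are absent with probability bounded away from zero. Therefore
\[
\frac1n\ln\sum_m e^{-\lambda n_*}\frac{(\lambda n_*)^m}{m!}A_n(m)\to G(\lambda).
\]
Let $g(r)=\inf_\lambda(G(\lambda)+I(r,\lambda))$. Keeping a single term of the sum gives $\limsup n^{-1}\ln A_n(\lfloor rn\rfloor)\le g(r)$. In particular $g$ is finite. Since $g(r)-r\ln r$ is concave, $g$ is continuous.

The function $\Gamma(t)=G(e^t)+e^t$ is a limit of normalized logarithmic moment generating functions, so it is convex. By the concavity hypothesis, its right derivative is at most its left derivative. Hence $\Gamma$ is continuously differentiable. As $G$ is nonincreasing, $\Gamma'(t)\le e^t$. The lower bound on $A_n$ gives $\Gamma(t)\ge ce^t+\ln c$. So $\Gamma'$ takes every positive value.

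Given $r'>r$, choose $\lambda=e^t$ with $\Gamma'(t)=r'$. By differentiability and the Chernoff bound, all but a vanishing fraction of the sum above comes from $m=r'n+o(n)$. Some such $m$ therefore has
\[
n^{-1}\ln A_n(m)\ge G(\lambda)+I(r',\lambda)-o(1)\ge g(r')-o(1).
\]
By monotonicity the same bound holds at $m=\lfloor rn\rfloor$. Let $r'\downarrow r$.\qed

\section{Proof of Lemma~\ref{lem:del}}\label{app:del}

Constants in this proof depend only on $k$ and $r$. Fix $j<J$. For a variable $v$, define $\ell^v_{j+1}$ like $\ell_{j+1}$, using only partial assignments with a star at $v$. Put $\Delta_v=(\ell^v_{j+1}-\ell_j)_+$. We will prove that
\begin{equation}\label{eq:delay}
\E[\Delta_v^{8/7}]=O(1).
\end{equation}
An optimal element of $R_{j+1}$ has $j+1$ stars, so $(j+1)(\ell_{j+1}-\ell_j)_+^{8/7}\le\sum_v\Delta_v^{8/7}$. Then~\eqref{eq:delay} gives $\E(\ell_{j+1}-\ell_j)_+=O\bigl((n/(j+1))^{7/8}\bigr)$, and summing over $j$ proves the lemma.

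\medskip\noindent{\bf Killing probabilities.} Fix $v$. Let $S$ be a nonempty set of partial assignments with a star at $v$. A constraint \emph{kills} $S$ if every element of $S$ violates it. Let $p(S)$ be the probability that a random clause avoiding $v$ kills $S$.

A random clause $b$ containing $v$ gives two constraints on $k-1$ variables. The constraint $b^1$ is violated when setting $v=1$ violates $b$. The constraint $b^\circ$ is violated when some value of $v$ violates $b$. We claim that
\begin{equation}\label{eq:kill}
\Pr[b^1\text{ kills }S]=O\bigl(p(S)^{2/3}+1/n\bigr),\qquad
\Pr[b^\circ\text{ kills }S]=O\bigl(p(S)^{1/2}+1/n\bigr).
\end{equation}

The constraint $b^1$ forbids at most one pattern. So it kills $S$ only if each of its variables has the same value, other than a star, throughout $S$. If there are $zn$ such variables, the probability is $O(z^{k-1})$. Moreover $z^k=O(p(S))$ unless $zn<k$. This proves the first bound. For $k$-SAT the same argument applies to $b^\circ$.

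For NAE $k$-SAT, consider the variables that are assigned in every element of $S$. Group them into classes, two variables being equivalent if their sum modulo $2$ is constant on $S$. Let the classes have sizes $z_in$. Then $b^\circ$ kills $S$ with probability $O(\sum z_i^{k-1})$. Classes with fewer than $k$ variables contribute $O(1/n)$. The others satisfy $\sum z_i^k=O(p(S))$. Since $\sum z_i\le1$ and $k\ge3$, Cauchy--Schwarz gives $\sum z_i^{k-1}\le(\sum z_i^k)^{1/2}$. This proves~\eqref{eq:kill}.

\medskip\noindent{\bf A potential.} Fix an integer $2\le x\le m$. Let $g(S)$ be the average, over $0\le t<x$, of the probability that some element of $S$ survives $t$ random clauses avoiding $v$. Let $S^t$ be the set of survivors, and put $p(\emptyset)=0$. Then $\sum_t\E\,p(S^t)\le1$, because the set becomes empty at most once.

Removing the elements that violate a given constraint decreases $g$ by the average over $t$ of the probability that $S^t$ is nonempty and is killed by that constraint. By~\eqref{eq:kill} and Jensen's inequality, for every $S$ the expected decrease is $O(x^{-2/3})$ for $b^1$ and $O(x^{-1/2})$ for $b^\circ$.

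Let $b_1,\dots,b_d$ be independent random clauses containing $v$. Call $S$ \emph{blocked} if, for each of its elements, each value of $v$ violates one of them. Suppose that $g(S)\ge1/2$ and that $S$ is blocked. Two things follow.
\begin{itemize}
\item The constraints $b_1^1,\dots,b_d^1$ together eliminate $S$. When they are applied in order, some $b_i^1$ decreases $g$ by at least $1/(2d)$.
\item No clause is violated by both values of $v$. So for every $i$, the constraints $b_{i'}^\circ$ with $i'\ne i$ also eliminate $S$.
\end{itemize}
Fix $i$. Given the other clauses, the first event has probability $O(dx^{-2/3})$ by Markov's inequality. The second event depends only on the other clauses, and it has probability $O(dx^{-1/2})$ by Markov's inequality for the total decrease of $g$. Summing over $i$, we obtain
\begin{equation}\label{eq:blocked}
\Pr[S\text{ is blocked}]=O(d^3x^{-7/6})\qquad\text{whenever }g(S)\ge1/2 .
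\end{equation}

\medskip\noindent{\bf The delay.} Condition on which of the $m$ clauses contain $v$, and call these $b_1,\dots,b_d$. The number $d$ is binomial with bounded mean, so all its moments are bounded. Extend the remaining clauses to an infinite i.i.d.\ sequence of clauses avoiding $v$.

Let $S_t$ consist of the elements of $R_{j+1}$ that have a star at $v$ and survive the first $t$ clauses of this sequence. Let $t_0$ be the first time at which $g(S_t)<1/2$. Let $t_1$ be the first time at which $S_t$ is empty. After time $t_0$, each block of $x$ clauses empties the set with conditional probability at least $1/2$. Hence $\Pr[t_1-t_0>ix]\le2^{-i}$ for every integer $i\ge1$. Also $\ell^v_{j+1}\le\min(m,t_1+d)$.

Suppose that $t_0\ge1$. The set $S_{t_0-1}$ is independent of $b_1,\dots,b_d$ and has $g\ge1/2$. If it is not blocked, then filling in $v$ in one of its elements gives an element of $R_j$ showing that $\ell_j\ge\min(m,t_0-1)$. This inequality is trivial if $t_0=0$. In either case it implies $\Delta_v\le t_1-t_0+d+1$. With $i=\lceil2\log_2x\rceil$, the bound~\eqref{eq:blocked} therefore gives
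\[
\Pr\bigl[\Delta_v>d+1+x\lceil2\log_2x\rceil\bigr]=O(x^{-7/6})\qquad\text{for }2\le x\le m .
\]
Since $\Delta_v\le m$ and $8/7<7/6$, this proves~\eqref{eq:delay}.\qed

\end{document}
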